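# An Existence Criterion for Generalized Nash Equilibrium Problems with Pointwise Interacting Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study jointly convex generalized Nash equilibrium problems in Lebesgue spaces with bounded pointwise control constraints and a regular, compact, affine joint constraint. The pseudo-gradient is the sum of a pointwise operator, which need not be monotone, and a compact operator. The pointwise part defines a finite-dimensional local game. If this game does not depend on the space variable, we prove that the variational inequality for normalized equilibria is solvable for every compact operator if and only if the local equilibria contain a lower semicontinuous branch. We also obtain normalized equilibria in three further cases: the local equilibrium sets are totally disconnected; their components are convex and the compact operator is completely continuous; or the pointwise operator is Lipschitz and generic linear terms are added. In particular, under a Slater condition, linear-quadratic elliptic control problems with two players and scalar box-constrained controls have normalized equilibria however strongly the controls interact. In contrast, we give a three-player game with box constraints and convex least-squares objectives which has no Nash equilibrium.

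## 1 Introduction

Let $\Omega\subseteq\mathbb R^d$ be nonempty, open and bounded, let $1<r<\infty$, and suppose that $N$ players choose controls $u^\nu\in X_\nu:=L^r(\Omega;\mathbb R^{n_\nu})$. Put $n:=n_1+\dots+n_N$ and $X:=L^r(\Omega;\mathbb R^n)$, and write $u=(u^\nu,u^{-\nu})$ to single out player $\nu$. We study the jointly convex generalized Nash equilibrium problem (GNEP) in which this player solves

$$\min_{u^\nu}\ \theta_\nu(u):=\int_\Omega \ell_\nu(x,u(x))\,dx+\Theta_\nu(u)\quad\text{s.t.}\quad u^\nu(x)\in U_\nu(x)\ \text{a.e.},\quad Su-\psi\in K. \tag{1}$$

The sets $U_\nu(x)$ are compact and convex, $S$ is a compact linear operator, $K$ is a closed convex cone, and $\theta_\nu$ is convex in $u^\nu$. Without the joint constraint, (1) is a standard Nash equilibrium problem (NEP). The terms $\Theta_\nu$ describe a nonlocal interaction, typically through the state of a differential equation, and their partial derivatives form a compact operator $T$. The integrands $\ell_\nu$ describe a pointwise interaction of the controls, such as a common price or a congestion cost.

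In finite dimensions, convexity, continuity and compactness guarantee a normalized equilibrium [21]. Kanzow, Karl, Steck and Wachsmuth [15, Thm. 2.3] proved existence in Banach spaces under the additional hypothesis that the Nikaido-Isoda function is weakly lower semicontinuous, and they pointed out that this hypothesis is a real restriction. It is still in use [22]. An alternative is pseudomonotonicity in the sense of Brezis [16]. For problem (1), both conditions require the pointwise interaction to be monotone, see Remark 2.3. Much of the work on control games avoids the difficulty because its typical objectives couple the players only through the state [3, 14, 17]. For differential games, it is common to assume that the pointwise game has a unique equilibrium [4].

We ask what the pointwise interaction actually has to satisfy. For $p\in\mathbb R^n$, let $E(x,p)$ be the set of Nash equilibria of the *local game* with costs $\ell_\nu(x,v)+p^\nu\cdot v^\nu$ and strategy sets $U_\nu(x)$. Under the standing assumptions of Section 2, which include a constraint qualification, we prove the following.

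- Suppose that $\ell_\nu$ and $U_\nu$ do not depend on $x$. The variational inequality for normalized equilibria is solvable for **every** compact $T$ **if and only if** $E$ contains a lower semicontinuous multifunction with nonempty values. If it does not, then one additional imitating player and a suitable $T$ produce a convex NEP without equilibria (Theorem 5.3).
- Normalized equilibria exist if the sets $E(x,p)$ are totally disconnected. They also exist if these sets have convex components and $T$ is completely continuous (Theorem 4.2).
- If the partial gradients of the $\ell_\nu$ are Lipschitz in the controls, then normalized equilibria exist for a residual set of linear perturbations (Theorem 4.3).
- Linear-quadratic elliptic games with scalar controls have normalized equilibria if there are two players, or if no principal minor of the interaction matrix vanishes (Corollary 6.1). With three players, existence can fail for linear-quadratic games with constant coefficients (Theorem 6.2).

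Several ingredients have a history. Continuous selections for multifunctions with decomposable values go back to Antosiewicz and Cellina [1], Fryszkowski [9], and Bressan and Colombo [5]. Our Lemma 3.2 is a variant of their constructions. Convex-valued selections under mixed semicontinuity were obtained in [10]. The persistence of fixed point sets of nonzero index is classical [20], and Bielawski and Górniewicz [2] used it to extract lower semicontinuous multifunctions from zero-dimensional fixed point sets. Without the joint constraint, cases (i) and (ii) of Theorem 4.2 are therefore close to known results on implicit equations.

Our counterexamples, and our use of a rough function which no state can follow, are inspired by the stochastic game of Levy and McLennan [18]. For stochastic games, He and Sun [13] study the complementary question of conditions on the nonlocal part. To our knowledge, the necessity of the criterion, the existence theorem for convex components, and the consequences for (1) are new.

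Section 2 fixes the assumptions and introduces the local game. Section 3 constructs selections of local equilibria, which yield the existence theorems in Section 4. The criterion is proved in Section 5. Section 6 treats control problems and counterexamples, and Section 7 concludes.

**Notation:** Strong and weak convergence are written $\to$ and $\rightharpoonup$, duality pairings $\langle\cdot,\cdot\rangle$, and the $L^2$ scalar product $(\cdot,\cdot)$. The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure. Moreover, $B(v,\varepsilon)$ is an open ball, $P_U$ is the projection onto $U$, and $t_+:=\max\{t,0\}$. A possibly nonlinear map is *compact* if it is norm continuous and has relatively compact range. It is *completely continuous* if it maps weakly convergent sequences to strongly convergent ones.

## 2 Preliminaries

### 2.1 Standing Assumptions and Normalized Equilibria

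We write $U(x):=U_1(x)\times\dots\times U_N(x)$, $g(u):=Su-\psi$, and

$$C:=\{u\in X: u(x)\in U(x)\text{ a.e.}\},\qquad \mathcal F:=\{u\in C: g(u)\in K\}.$$

The following conditions are in force throughout.

**Assumption 2.1.**

(a) *Each $U_\nu$ is a measurable multifunction with nonempty compact convex values. There is a closed ball $D\subseteq\mathbb R^n$ around zero, of radius at least one, whose interior contains all $U(x)$.*

(b) *Each $\ell_\nu:\Omega\times\mathbb R^n\to\mathbb R$ is convex and differentiable in $v^\nu$. The functions $\ell_\nu$ and $f:=(\nabla_{v^1}\ell_1,\dots,\nabla_{v^N}\ell_N)$ are Carathéodory functions and are bounded on $\Omega\times D$.*

(c) *Each $\theta_\nu:C\to\mathbb R$ is convex in $u^\nu$. There is a compact map $T=(T_1,\dots,T_N):C\to X^*$ such that, for $u,v\in C$, the directional derivative of $\Theta_\nu(\cdot,u^{-\nu})$ at $u^\nu$ in the direction $v^\nu-u^\nu$ is $\langle T_\nu(u),v^\nu-u^\nu\rangle$.*

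(d) *$Y$ is a separable Banach space, $S:X\to Y$ is a compact linear operator, $\psi\in Y$, $K\subseteq Y$ is a closed convex cone, and*
$$0\in\operatorname{int}\big(g(C)-K\big). \tag{2}$$

Condition (2) is the usual regularity condition for convex constraints, cf. [23]. It holds if $g(\hat u)\in\operatorname{int}K$ for some $\hat u\in C$, and in particular for NEPs, where $K=Y$. The set $C$ is convex and weakly compact, and all $L^s$-norms with $1\le s<\infty$ induce the same topology on it.

A point $u\in\mathcal F$ is a *normalized equilibrium* if the Nikaido-Isoda function

$$\Psi(u,v):=\sum_{\nu=1}^N\big[\theta_\nu(u)-\theta_\nu(v^\nu,u^{-\nu})\big]$$

satisfies $\Psi(u,v)\le0$ for all $v\in\mathcal F$. Such a point solves each of the problems (1). For NEPs, the normalized equilibria are exactly the Nash equilibria. By convexity, $u$ is a normalized equilibrium if and only if

$$u\in\mathcal F,\qquad \langle F(u),v-u\rangle\ge0\quad\forall v\in\mathcal F,\qquad\text{where } F(u):=f(\cdot,u)+T(u). \tag{3}$$

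Our results on (3) hold for every compact $T:C\to X^*$, whether or not it consists of partial derivatives.

### 2.2 The Local Game

The equilibria of the local game are given by

$$E(x,p)=\{v\in U(x): (f(x,v)+p)\cdot(v'-v)\ge0\ \ \forall v'\in U(x)\}.$$

This is the zero set of the residual map $G(x,p)\in C(D;\mathbb R^n)$ defined by

$$G(x,p)(v):=v-P_{U(x)}\big(v-f(x,v)-p\big).$$

As a function with values in $C(D;\mathbb R^n)$, $G$ is measurable in $x$ and nonexpansive in $p$. The projection takes values in $\operatorname{int}D$, so the linear homotopy to the identity shows that the Brouwer degree [6] satisfies

$$\deg(G(x,p),\operatorname{int}D,0)=1. \tag{4}$$

For $u\in C$ and $z\in X^*$ we have

$$\langle f(\cdot,u)+z,v-u\rangle\ge0\ \ \forall v\in C\quad\Longleftrightarrow\quad u(x)\in E(x,z(x))\ \text{a.e.} \tag{5}$$

For the forward implication, test with $v(x)=P_{U(x)}(u(x)-f(x,u(x))-z(x))$. The converse follows by integration.

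**Definition 2.2.** *The local game is* autonomous *if $\ell_\nu$ and $U_\nu$ do not depend on $x$. We then write $E(p)$. A* lower semicontinuous branch *of $E$ is a multifunction $\Gamma$ with $\emptyset\ne\Gamma(p)\subseteq E(p)$ for all $p\in\mathbb R^n$ such that $\{p:\Gamma(p)\cap O\neq\emptyset\}$ is open for every open set $O$.*

A branch may be multivalued and need not have a continuous selection. The two overlapping arms of a hysteresis loop are a typical example.

**Remark 2.3.** Let the local game be autonomous, and suppose that $c:=(f(a)-f(a'))\cdot(a-a')<0$ for some $a,a'\in U$. Let $u_k(x)$ equal $a$ if $\sin(kx_1)>0$ and $a'$ otherwise. Then $u_k\rightharpoonup u\equiv(a+a')/2$. Convexity and the compactness of $T$ give

$$\Psi(u_k,u)\le\langle F(u_k),u_k-u\rangle\to c\,|\Omega|/4<0=\Psi(u,u).$$

Thus $\Psi(\cdot,u)$ is not weakly lower semicontinuous on $C$, and $F$ is not pseudomonotone. The hypotheses of [15, 16] therefore force $f$ to be monotone on $U$.

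## 3 Selections of Local Equilibria

The set of all $u$ with $u(x)\in E(x,z(x))$ a.e. is in general neither convex nor weakly closed. In this section we extract a subset to which a fixed point theorem applies. The first lemma says that a generic perturbation moves all members of a compact family of functions off a given null set.

**Lemma 3.1.** *Let $\mathcal B$ be $C(\bar\Omega;\mathbb R^m)$ or $L^s(\Omega;\mathbb R^m)$ with $1\le s<\infty$, and let $Z\subseteq L^1(\Omega;\mathbb R^m)$ be compact. Let $\beta:\Omega\times\mathbb R^m\to[0,\infty)$ be a Carathéodory function such that the zero set of $\beta(x,\cdot)$ has measure zero for a.e. $x$. Then*

$$\{b\in\mathcal B:\ \text{for every } z\in Z,\ \ \beta(x,z(x)+b(x))>0\ \text{for a.e. }x\}$$

*is a dense $G_\delta$ subset of $\mathcal B$.*

*Proof.* The functions

$$I_t(z,b):=\int_\Omega\big(1-t\beta(x,z(x)+b(x))\big)_+\,dx$$

are continuous on $Z\times\mathcal B$. As $t\to\infty$, they decrease to $\omega(z,b):=|\{x:\beta(x,z(x)+b(x))=0\}|$, which is therefore upper semicontinuous. Since $Z$ is compact, the set $\mathcal B_\varepsilon:=\{b:\omega(z,b)<\varepsilon\ \forall z\in Z\}$ is open. By Baire's theorem, it suffices to show that it is dense for every $\varepsilon>0$.

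Let $\gamma:\mathbb R\to[0,1]^m$ be the continuous periodic function obtained by running back and forth through a measure-preserving Peano curve [19]. For every $a\in L^1(\Omega;C([0,1]^m))$,

$$\int_\Omega a(x,\gamma(kx_1))\,dx\to\int_\Omega\int_{[0,1]^m}a(x,\xi)\,d\xi\,dx\qquad(k\to\infty). \tag{6}$$

For products $a_1(x)a_2(\xi)$ this is the Riemann-Lebesgue lemma, and the general case follows by density.

Fix $b\in\mathcal B$ and $\delta>0$, and put $b_k(x):=b(x)+\delta\gamma(kx_1)$. Suppose that no $b_k$ belongs to $\mathcal B_\varepsilon$. Then there are $z_k\in Z$ with $\omega(z_k,b_k)\ge\varepsilon$, and $z_k\to z\in Z$ a.e. along a subsequence. For fixed $t$, the functions $(1-t\beta(x,z_k(x)+b(x)+\delta\xi))_+$ converge in $L^1(\Omega;C([0,1]^m))$ along this subsequence, by dominated convergence. Hence (6) yields

$$\varepsilon\le\lim_k I_t(z_k,b_k)=\int_\Omega\int_{[0,1]^m}\big(1-t\beta(x,z(x)+b(x)+\delta\xi)\big)_+\,d\xi\,dx.$$

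The right-hand side tends to zero as $t\to\infty$, a contradiction. Since $\delta$ was arbitrary, $\mathcal B_\varepsilon$ is dense. $\square$

Next we make a sequence of discrete pointwise choices in such a way that they depend continuously on $z$.

**Lemma 3.2.** *Let $\mathcal P$ be a separable Banach space, and let $O_i\subseteq\mathbb R^n$ and $W_{j,i}\subseteq\mathcal P$ be open sets for $i,j\in\mathbb N_0$. Suppose that $\mathcal P_0\subseteq W_{0,0}$ has the refinement property*

$$\zeta\in\mathcal P_0\cap W_{j,i}\quad\Longrightarrow\quad\exists\, i':\ O_{i'}\subseteq O_i\ \text{ and }\ \zeta\in W_{j+1,i'}. \tag{7}$$

*Let $Z\subseteq L^1(\Omega;\mathcal P)$ be a compact set of functions with values in $\mathcal P_0$ a.e. Then there are measurable functions $i_j(z):\Omega\to\mathbb N_0$, depending continuously in measure on $z\in Z$, such that $i_0(z)=0$ and, for all $z$, all $j$ and a.e. $x$,*

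$$z(x)\in W_{j,\,i_j(z)(x)},\qquad O_{i_{j+1}(z)(x)}\subseteq O_{i_j(z)(x)}. \tag{8}$$

*Proof.* Suppose that $i_j$ has been constructed. Define

$$c_i(z)(x):=2^{-i}\min\{1,\operatorname{dist}(z(x),\mathcal P\setminus W_{j+1,i})\}\quad\text{if }O_i\subseteq O_{i_j(z)(x)},$$

and $c_i(z)(x):=0$ otherwise. By (7), the sum of these weights is positive a.e. Put $s_{-1}:=0$ and $s_i:=(c_0+\dots+c_i)/\sum_l c_l$. Then $s_i(z)\uparrow1$ a.e.

Let $z_k\to z$ in $Z$. Every subsequence has a further subsequence along which, for a.e. $x$, we have $z_k(x)\to z(x)$ and eventually $i_j(z_k)(x)=i_j(z)(x)$. Along it,

$$s_i(z_k)(x)\to s_i(z)(x)\quad\text{for all $i$ and a.e. }x. \tag{9}$$

Hence $s_i:Z\to L^1(\Omega)$ is continuous. Apply Lemma 3.1 with $\beta(x,\xi)=|\xi|$ to each of the compact sets $-s_i(Z)$. Baire's theorem provides $\vartheta\in C(\bar\Omega)$ with $0<\vartheta<1$ such that $\vartheta\ne s_i(z)$ a.e. for all $i$ and all $z\in Z$.

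Let $i_{j+1}(z)(x)$ be the unique index $i$ with

$$s_{i-1}(z)(x)<\vartheta(x)<s_i(z)(x).$$

The weight of this index is positive, which gives (8). The inequalities are strict, so they persist under the convergence (9). Thus $i_{j+1}$ is continuous in measure. $\square$

**Proposition 3.3.** *Let $Z\subseteq X^*$ be compact, and assume one of the following.*

(i) *The local game is autonomous and $E$ has a lower semicontinuous branch.*

(ii) *For every $z\in Z$ and a.e. $x$, the set $E(x,z(x))$ is totally disconnected.*

(iii) *For every $z\in Z$ and a.e. $x$, all connected components of $E(x,z(x))$ are convex.*

*Then there is a multifunction $\Sigma:Z\rightrightarrows C$ with nonempty closed convex values such that*

- *$u(x)\in E(x,z(x))$ a.e. whenever $u\in\Sigma(z)$;*
- *$z_k\to z$, $u_k\in\Sigma(z_k)$ and $u_k\rightharpoonup u$ imply $u\in\Sigma(z)$.*

*In cases (i) and (ii), $\Sigma$ is single-valued and norm continuous.*

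*Proof.* Let $O_0:=\operatorname{int}D$. Let $O_1,O_2,\dots$ enumerate the nonempty finite unions of open balls with rational centers and radii whose closures lie in $\operatorname{int}D$.

*Step 1: the refinement property in case (i).* Let $\Gamma$ be a branch. Take $\mathcal P=\mathcal P_0=\mathbb R^n$ and $W_{0,i}:=\{p:\Gamma(p)\cap O_i\ne\emptyset\}$. For $j\ge1$, let $W_{j,i}:=W_{0,i}$ if $\operatorname{diam}O_i<1/j$, and $W_{j,i}:=\emptyset$ otherwise. Property (7) follows by choosing a small rational ball in $O_i$ which contains a point of $\Gamma(p)$. Hence Lemma 3.2 applies to $Z$.

*Step 2: the refinement property in cases (ii) and (iii).* Take $\mathcal P=C(D;\mathbb R^n)$ and

$$\begin{aligned}W_{0,i}&:=\{\zeta: 0\notin\zeta(\partial O_i),\ \deg(\zeta,O_i,0)\ne0\},\\ W_{j,i}&:=\{\zeta\in W_{0,i}: |\zeta|<1/j\text{ on }\overline{\operatorname{conv}}\,O_i\}\qquad(j\ge1).\end{aligned}$$

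These sets are open. Let $\mathcal P_0$ consist of those $\zeta\in W_{0,0}$ whose zero set has convex components.

To check (7), let $\zeta\in\mathcal P_0\cap W_{j,i}$ and $H:=\zeta^{-1}(0)\cap O_i$. This set is compact and relatively open in $\zeta^{-1}(0)$, so its components are convex. Each component $A$ therefore has an open convex neighborhood $V_A$ with $\overline{V_A}\subseteq\operatorname{int}D$ and $|\zeta|<1/(j+1)$ on $\overline{V_A}$.

In a compact metric space, each component is the intersection of the clopen sets containing it. Hence $V_A$ contains a clopen subset of $H$ which contains $A$. Passing to a finite subcover and taking differences, we split $H$ into disjoint nonempty compact sets $H_1,\dots,H_s$ with $H_l\subseteq V_{A_l}$.

Cover each $H_l$ by finitely many small rational balls. This gives sets $O_{i(l)}\supseteq H_l$ whose closures are pairwise disjoint and lie in $O_i\cap V_{A_l}$. By additivity of the degree,

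$$0\ne\deg(\zeta,O_i,0)=\sum_{l=1}^s\deg(\zeta,O_{i(l)},0).$$

Choose $l$ with a nonzero summand. Since $\overline{\operatorname{conv}}\,O_{i(l)}\subseteq\overline{V_{A_l}}$, we have $\zeta\in W_{j+1,i(l)}$. This proves (7).

By (4), Lemma 3.2 applies to the compact set $\{G(\cdot,z(\cdot)):z\in Z\}$. We again denote the resulting functions by $i_j(z)$.

*Step 3: the selection.* In all cases, put $Q_j(z)(x):=\overline{\operatorname{conv}}\,O_{i_j(z)(x)}$ and

$$\Sigma_j(z):=\{u\in X:u(x)\in Q_j(z)(x)\text{ a.e.}\},\qquad\Sigma(z):=\bigcap_j\Sigma_j(z).$$

The sets $\Sigma_j(z)$ are nonempty, convex, weakly compact and decreasing. Hence $\Sigma(z)$ is nonempty, closed and convex.

Consider $Q(z)(x):=\bigcap_jQ_j(z)(x)$. In case (i), it is a single point of $\overline{\Gamma(z(x))}\subseteq E(z(x))$. In the other cases, it is a convex set on which $G(x,z(x))$ vanishes. It is thus contained in $E(x,z(x))$, and it is a single point in case (ii). This proves the first property.

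Now let $z_k\to z$ and $u_k\in\Sigma(z_k)$, and fix $j$ and $\hat u\in\Sigma(z)$. Let $\tilde u_k$ equal $u_k$ where $i_j(z_k)=i_j(z)$, and $\hat u$ elsewhere. Then $\tilde u_k\in\Sigma_j(z)$ and $\|\tilde u_k-u_k\|_X\to0$. A weak limit of $(u_k)$ therefore lies in $\Sigma_j(z)$ for every $j$, which proves the second property. Moreover,

$$\limsup_k\|u_k-\hat u\|_X\le\|\operatorname{diam}Q_j(z)\|_{L^r(\Omega)}.$$

In cases (i) and (ii), the right-hand side tends to zero as $j\to\infty$. This gives the last assertion. $\square$

## 4 Existence of Normalized Equilibria

### 4.1 Sufficient Conditions

We treat the joint constraint by including its multiplier in the fixed point problem. Let $K^\circ\subseteq Y^*$ be the polar cone. For $\Lambda\in\mathbb N$, define

$$\mathcal M_\Lambda:=\{\lambda\in K^\circ:\|\lambda\|_{Y^*}\le\Lambda\},\qquad\mathcal T:=\overline{\operatorname{conv}}\,T(C),\qquad Z_\Lambda:=\mathcal T+S^*\mathcal M_\Lambda.$$

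The set $\mathcal M_\Lambda$ is compact and metrizable in the weak-* topology. Since $S$ is compact, $S^*$ is continuous on $\mathcal M_\Lambda$ from this topology to the norm topology. Hence $Z_\Lambda$ is compact in $X^*$.

**Lemma 4.1.** *Suppose that every $Z_\Lambda$ satisfies (i) or (ii) of Proposition 3.3, or that every $Z_\Lambda$ satisfies (iii) and $T$ is completely continuous. Then there are $u\in\mathcal F$ and $\lambda\in K^\circ$ with*

$$\langle F(u)+S^*\lambda,v-u\rangle\ge0\quad\forall v\in C,\qquad\langle\lambda,g(u)\rangle=0. \tag{10}$$

*In particular, $u$ solves (3).*

*Proof.* By (2), the set $g(C)-K$ contains a closed ball of radius $\sigma>0$ around zero. Let $M:=\sup_{u,v\in C}\langle F(u),v-u\rangle<\infty$. Fix $\Lambda>M/\sigma$, and let $\Sigma$ be the selection on $Z_\Lambda$.

Equip $C\times\mathcal T\times\mathcal M_\Lambda$ with the product of the weak, norm and weak-* topologies. This set is convex, compact and metrizable. Consider the multifunction

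$$(u,q,\lambda)\mapsto\Sigma(q+S^*\lambda)\times\{q'\}\times\operatorname*{argmax}_{\lambda'\in\mathcal M_\Lambda}\langle\lambda',g(u)\rangle,$$

where $q':=T(\Sigma(q+S^*\lambda))$ in cases (i) and (ii), and $q':=T(u)$ in case (iii). In either case, $q'$ depends continuously on $(u,q,\lambda)$. Since $g$ is completely continuous, the multifunction has closed graph, and its values are nonempty and convex. By the Kakutani-Fan-Glicksberg theorem [8, 12], it has a fixed point $(u,q,\lambda)$.

At this point $q=T(u)$, so (5) gives the inequality in (10). Also $\langle\lambda,g(u)\rangle\ge0$, because $0\in\mathcal M_\Lambda$. Given $e\in Y$ with $\|e\|_Y\le\sigma$, write $-e=g(v)-k$ with $v\in C$ and $k\in K$. Then

$$\langle\lambda,e\rangle\le-\langle\lambda,g(v)\rangle\le\langle F(u),v-u\rangle-\langle\lambda,g(u)\rangle\le M.$$

Thus $\|\lambda\|_{Y^*}\le M/\sigma<\Lambda$. Consequently, $\lambda$ maximizes $\langle\cdot,g(u)\rangle$ locally, and hence globally, on the cone $K^\circ$. This forces $\langle\lambda,g(u)\rangle=0$ and, by the bipolar theorem, $g(u)\in K$.

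Finally, for $v\in\mathcal F$, (10) gives $\langle F(u),v-u\rangle\ge-\langle\lambda,g(v)\rangle\ge0$. $\square$

The lemma immediately yields the following result.

**Theorem 4.2.** *Let Assumption 2.1 and one of the following conditions hold.*

(i) *The local game is autonomous and $E$ has a lower semicontinuous branch.*

(ii) *For a.e. $x$ and all $p$, the set $E(x,p)$ is totally disconnected.*

(iii) *For a.e. $x$ and all $p$, the components of $E(x,p)$ are convex, and $T$ is completely continuous.*

*Then (3) has a solution, together with a multiplier satisfying (10). In particular, the GNEP (1) has a normalized equilibrium.*

### 4.2 Generic Existence

For Lipschitz data, an arbitrarily small linear perturbation makes conditions on $E$ unnecessary.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $f(x,\cdot)$ be Lipschitz on $U(x)$ for a.e. $x$. Let $\mathcal B$ be $C(\bar\Omega;\mathbb R^n)$ or $X^*$. Then, for all $b$ in a dense $G_\delta$ subset of $\mathcal B$, the GNEP with objectives $\theta_\nu(u)+\langle b^\nu,u^\nu\rangle$ has a normalized equilibrium. In particular, for every $\varepsilon>0$ there is $u\in\mathcal F$ with $\Psi(u,v)\le\varepsilon$ for all $v\in\mathcal F$.*

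*Proof.* For a.e. $x$, the map

$$\Phi(\xi):=f(x,P_{U(x)}\xi)+\xi-P_{U(x)}\xi$$

is Lipschitz on $\mathbb R^n$ and differs from the identity by a bounded function. Its fibers are bounded, so almost all of them are finite by the area formula [7]. Every $v\in E(x,p)$ equals $P_{U(x)}\xi$ for $\xi:=v-f(x,v)-p$, and $\Phi(\xi)=-p$. Hence $E(x,p)$ is finite for a.e. $p$.

Let $\mathcal N_j$ be the set of maps in $C(D;\mathbb R^n)$ whose zero set contains a compact connected set of diameter at least $1/j$. This set is closed, because the compact connected subsets of $D$ with diameter at least $1/j$ form a compact set in the Hausdorff metric. Therefore $\beta_j(x,p):=\operatorname{dist}(G(x,p),\mathcal N_j)$ satisfies the hypotheses of Lemma 3.1.

Apply that lemma to all pairs $(\beta_j,Z_\Lambda)$ and intersect the resulting sets. For $b$ in the intersection, every $\Lambda$ and every $z\in Z_\Lambda$, the set $E(x,z(x)+b(x))$ is totally disconnected a.e. Replacing $T$ by $T+b$ replaces $Z_\Lambda$ by $Z_\Lambda+b$. Thus Lemma 4.1 provides a normalized equilibrium $u$ of the perturbed game.

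This point satisfies $\Psi(u,v)\le\|b\|_{X^*}\operatorname{diam}C$ for all $v\in\mathcal F$, which proves the last claim. $\square$

## 5 A Necessary and Sufficient Condition

In this section, the local game is autonomous. We show that condition (i) of Theorem 4.2 is necessary. The idea is to discard all local equilibria which can be suppressed by small compact perturbations, and to prove that the remaining ones form a branch.

**Definition 5.1.** *A Borel set $A\subseteq\mathbb R^n$ is* avoidable at $p\in\mathbb R^n$ *if, for every $\delta>0$, there is a compact map $T:C\to X^*$ such that, for all $u\in C$,*

$$|T(u)(x)-p|\le\delta\ \text{ a.e.}\qquad\text{and}\qquad\big|\{x:u(x)\in A\cap E(T(u)(x))\}\big|\le\delta. \tag{11}$$

Three properties follow directly from the definition.

- Borel subsets of avoidable sets are avoidable.
- A Borel set disjoint from $E(p)$ is avoidable at $p$, by taking $T\equiv p$.
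- If $A$ is avoidable at each $p_k$ and $p_k\to p$, then $A$ is avoidable at $p$.

The main step is that avoidability is a local property. To combine maps which avoid different sets, we have to switch between them according to the value of $u(x)$, and this would destroy compactness. We therefore switch according to a local average of $u$, and reduce the amplitude of the perturbation as the averaging scale becomes finer.

**Lemma 5.2.** *Let $A\subseteq\mathbb R^n$ be compact. If every point of $A$ has a neighborhood which is avoidable at $p$, then $A$ is avoidable at $p$.*

*Proof.* Let $A\ne\emptyset$ and $\delta>0$. By the Lebesgue number lemma, there is $\varepsilon>0$ such that $B(v,3\varepsilon)$ is avoidable at $p$ for all $v\in A$. Choose $v_1,\dots,v_s\in A$ such that the balls $B(v_j,\varepsilon)$ cover $A$.

Let $A_\varepsilon$ be the closed $\varepsilon$-neighborhood of $A$. The open sets $B(v_j,2\varepsilon)\cup(\mathbb R^n\setminus A_\varepsilon)$ cover $\mathbb R^n$. A subordinate continuous partition of unity $\pi_1,\dots,\pi_s$ satisfies

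$$v\in A,\quad|w-v|\le\varepsilon,\quad\pi_j(w)>0\qquad\Longrightarrow\qquad v\in B(v_j,3\varepsilon). \tag{12}$$

For $i\in\mathbb N$ and $1\le j\le s$, let $T_{ij}$ be a compact map which satisfies (11) for the set $B(v_j,3\varepsilon)$ with $\delta/(4si)$ in place of $\delta$.

*Step 1: choice of the scale.* Let $\Pi_i$ be the $L^2$-orthogonal projection onto the functions which are constant on the intersections of $\Omega$ with the dyadic cubes of side $2^{-i}$. The errors $e_i(u):=\|u-\Pi_iu\|_{L^2}$ are $1$-Lipschitz on $L^2$ and decrease to zero. With $\kappa:=\varepsilon\sqrt\delta/2$, put

$$h(u):=1+\sum_{i=1}^\infty\min\big\{1,(2e_i(u)/\kappa-1)_+\big\},\qquad a_i(u):=\big(1-|h(u)-i|\big)_+.$$

The sum is locally finite, so $h$ is continuous on $C$. The numbers $a_i(u)$, $i\in\mathbb N$, sum to one, and at most two of them are positive. If $e_i(u)\ge\kappa$, then $h(u)\ge i+1$. Hence

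$$a_i(u)>0\quad\Longrightarrow\quad e_i(u)<\kappa. \tag{13}$$

*Step 2: a partition of $\Omega$.* Order the pairs $(i,j)$ lexicographically and give them the weights $a_i(u)\pi_j(\Pi_iu(x))$. Let $c^-_{ij}(u)(x)$ be the sum of the weights preceding $(i,j)$, and let $c^+_{ij}(u)(x)$ be that sum including the weight of $(i,j)$. Fix a function $\vartheta:\Omega\to(0,1)$ which is affine and strictly increasing in $x_1$, and define

$$\Omega_{ij}(u):=\{x:c^-_{ij}(u)(x)<\vartheta(x)<c^+_{ij}(u)(x)\}.$$

The functions $c^\pm_{ij}(u)$ take finitely many values, and the level sets of $\vartheta$ are null sets. Thus the sets $\Omega_{ij}(u)$ partition $\Omega$ up to a null set.

For $l\le i$ we have $\Pi_l=\Pi_l\Pi_i$, and $a_l(u)$ depends only on $\min\{h(u),i+1\}$. Hence the characteristic function $\chi_{ij}(u)$ of $\Omega_{ij}(u)$ is a continuous $L^1$-valued function of the pair

$$\big(\min\{h(u),i+1\},\,\Pi_iu\big)\in[1,i+1]\times\Pi_iC.$$

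The set on the right is compact. Therefore $\chi_{ij}:C\to L^1(\Omega)$ is a compact map.

*Step 3: the perturbation.* Define

$$T(u):=p+\sum_{i=1}^\infty\sum_{j=1}^s\chi_{ij}(u)\big(T_{ij}(u)-p\big).$$

Each summand is a product of compact maps whose values are uniformly bounded in $L^\infty$. It is thus a compact map into $X^*$. The summands have disjoint supports, so the sum over $i\ge I$ is pointwise bounded by $\delta/I$, uniformly in $u$. Hence $T$ is compact and satisfies the first condition in (11).

Suppose that $x\in\Omega_{ij}(u)$ and $u(x)\in A\cap E(T(u)(x))$. Then $a_i(u)>0$, $\pi_j(\Pi_iu(x))>0$ and $T(u)(x)=T_{ij}(u)(x)$. By (12),

$$|u(x)-\Pi_iu(x)|>\varepsilon\qquad\text{or}\qquad u(x)\in B(v_j,3\varepsilon)\cap E(T_{ij}(u)(x)).$$

At most two indices $i$ occur for a given $u$. By (13), Chebyshev's inequality and the choice of $T_{ij}$, the set of all such $x$ has measure at most

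$$2\Big(\frac{\kappa^2}{\varepsilon^2}+s\cdot\frac{\delta}{4s}\Big)=\delta.$$

This is the second condition in (11). $\square$

To express the criterion purely in terms of games, we add an *imitating player* $0$ with strategy set $U_0:=U$ and integrand $\ell_0(v^0,v):=\frac12|v^0-v|^2$. The other integrands remain unchanged.

**Theorem 5.3.** *Let the local game be autonomous and satisfy Assumption 2.1 (a) and (b). Then the following are equivalent.*

(a) *$E$ has a lower semicontinuous branch.*

(b) *Problem (3) has a solution for every compact $T:C\to X^*$ and every joint constraint satisfying Assumption 2.1 (d).*

(c) *Problem (3) with $\mathcal F=C$ has a solution for every compact $T:C\to X^*$.*

(d) *Every NEP with integrands $\ell_0,\dots,\ell_N$ and sets $U_0,\dots,U_N$ which satisfies Assumption 2.1 (c) has a Nash equilibrium.*

*Proof.* The implication (a) $\Rightarrow$ (b) is contained in Theorem 4.2, and (b) $\Rightarrow$ (c) follows by taking $K=Y$.

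(c) $\Rightarrow$ (a). Define

$$\Gamma(p):=\{v\in\mathbb R^n:\text{no open neighborhood of $v$ is avoidable at }p\}.$$

Since $E(p)$ is closed, $\Gamma(p)\subseteq E(p)$.

Suppose that $\Gamma(p)=\emptyset$. Then $U$ is avoidable at $p$ by Lemma 5.2. Take $T$ as in (11) with $A=U$ and $\delta<|\Omega|$. No $u\in C$ satisfies $u(x)\in E(T(u)(x))$ a.e., which contradicts (c) in view of (5). Hence $\Gamma$ has nonempty values.

Suppose that $\Gamma$ is not lower semicontinuous. Then there are $v\in\Gamma(p)$, a closed ball $A$ of positive radius around $v$, and $p_k\to p$ with $\Gamma(p_k)\cap A=\emptyset$. By Lemma 5.2, $A$ is avoidable at every $p_k$, and therefore at $p$. This contradicts $v\in\Gamma(p)$.

(a) $\Rightarrow$ (d). If $\Gamma$ is a branch of $E$, then

$$(p^0,p)\mapsto\{(P_U(v-p^0),v):v\in\Gamma(p)\}$$

is a lower semicontinuous branch for the enlarged local game. Apply Theorem 4.2.

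(d) $\Rightarrow$ (c). Given a compact $T$, put $\Theta_0:=0$ and $\Theta_\nu(u^0,u):=\langle T_\nu(u^0),u^\nu\rangle$ for $\nu\ge1$. Each objective is convex in its own variable, and the operator $(u^0,u)\mapsto(0,T(u^0))$ is compact. At a Nash equilibrium we have $u^0=u$. The optimality conditions of the remaining players then say that $u$ solves (3) with $\mathcal F=C$. $\square$

**Remark 5.4.** Let $\ell_1=\ell_2=\frac12(v^1-v^2)^2$ and $U=[-1,1]^2$. Then $f$ is monotone, so all sets $E(p)$ are convex. However, $E(t,0)=\{-\operatorname{sign}(t)(1,1)\}$ for $t\ne0$, so there is no lower semicontinuous branch. By Theorem 5.3, solvability of (3) in Theorem 4.2 (iii) fails if complete continuity is weakened to compactness.

## 6 Applications

In this section $r=2$, all controls are scalar, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

### 6.1 State-Constrained Elliptic Optimal Control Problems

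Let $d\le3$, and let $\Omega$ have a $C^{1,1}$ boundary. Let $y=Su\in H_0^1(\Omega)$ solve $-\Delta y=\sum_\nu\chi_{\Omega_\nu}u^\nu$. Player $\nu$ minimizes

$$\frac12\|Su-y_d^\nu\|_{L^2(\omega_\nu)}^2+\frac{\alpha_\nu}2\|u^\nu\|^2+\sum_{\mu\ne\nu}R_{\nu\mu}\,(u^\nu,u^\mu) \tag{14}$$

subject to $u_a^\nu\le u^\nu\le u_b^\nu$ and $Su\ge\psi$. Here $\Omega_\nu,\omega_\nu\subseteq\Omega$ are measurable, $y_d^\nu\in L^2(\Omega)$, $\psi\in C(\bar\Omega)$, $\alpha_\nu>0$, and $u_a^\nu\le u_b^\nu$ belong to $L^\infty(\Omega)$. The real numbers $R_{\nu\mu}$ are arbitrary, and we complete them to a matrix by $R_{\nu\nu}:=\alpha_\nu$. The model in [15, Sec. 6.1] has diagonal $R$ and $\omega_\nu=\Omega$.

**Corollary 6.1.** *Suppose that $S\hat u\ge\psi+\sigma$ on $\bar\Omega$ for some $\hat u\in C$ and $\sigma>0$. If $N=2$, or if all principal minors of $R$ are nonzero, then (14) has a normalized equilibrium with a multiplier in $C(\bar\Omega)^*$.*

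*Proof.* The operator $S$ is compact into $Y=C(\bar\Omega)$, the Slater condition gives (2), and the tracking terms yield a completely continuous $T$. Moreover, $f(x,v)=Rv$.

Suppose that the principal minors are nonzero. For $v\in E(x,p)$, prescribe which coordinates equal their lower bound, which equal their upper bound, and which lie strictly between. The last group solves a linear system whose matrix is a principal submatrix of $R$. Hence $E(x,p)$ has at most $3^N$ elements, and Theorem 4.2 (ii) applies.

It remains to consider $N=2$ and $\det R=0$. Then $R_{12}R_{21}=\alpha_1\alpha_2>0$. Multiplying the second player's local cost by $R_{12}/R_{21}>0$ leaves $E(x,p)$ unchanged and makes the matrix symmetric positive semidefinite. Thus $E(x,p)$ is the solution set of a convex minimization problem, and Theorem 4.2 (iii) applies. $\square$

For fixed off-diagonal entries, each principal minor is a nonzero polynomial in $(\alpha_1,\dots,\alpha_N)$. The corollary therefore covers all Tikhonov parameters outside an algebraic null set, and this set does not depend on the targets, domains or bounds. The arguments based on weak semicontinuity require $R+R^\top$ to be positive semidefinite, cf. Remark 2.3.

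### 6.2 Control-Constrained Problems without Equilibria

Let $\Omega=(0,\pi)$. Denote by $S_Dw$ and $S_Nw$ the solutions at time one of the heat equation with initial value $w$ and homogeneous Dirichlet or Neumann conditions, respectively. These operators multiply the $k$-th sine or cosine coefficient by $e^{-k^2}$. They are compact, self-adjoint and injective on $L^2(\Omega)$. Moreover, $S_Dw$ extends to an odd entire function, $S_Nw$ extends to an even entire function, and $S_N1=1$.

Consider three players with $U_1=[-1,1]$, $U_2=[0,1]$, $U_3=[-1,0]$, the state $y:=S_Du^1+S_N(u^3-u^2)$, and the objectives

$$\theta_1=\tfrac12\|y+1\|^2+\tfrac12\|u^1-u^2-u^3\|^2,\qquad\theta_2=\tfrac12\|u^2-u^1\|^2,\qquad\theta_3=\tfrac12\|u^3-u^1\|^2. \tag{15}$$

Each objective is a continuous convex quadratic function of the full vector $u$, and is strongly convex in the player's own control.

**Theorem 6.2.** *The NEP (15) has no Nash equilibrium.*

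*Proof.* Let $u$ be an equilibrium. Players 2 and 3 choose $u^2=\max\{u^1,0\}$ and $u^3=\min\{u^1,0\}$. With $\tau:=1-u^2+u^3$, this gives

$$u^2+u^3=u^1,\qquad\tau=1-|u^1|,\qquad y+1=S_Du^1+S_N\tau.$$

The gradient of $\theta_1$ with respect to $u^1$ therefore reduces to $p:=S_D(y+1)$. Optimality yields $u^1=-\operatorname{sign}p$ a.e. on $\{p\ne0\}$. Since $p$ is analytic, either $p\ne0$ a.e. or $p\equiv0$.

In the first case $|u^1|=1$ a.e., so $\tau=0$. Then

$$0>-\int_\Omega|p|\,dx=(p,u^1)=\|S_Du^1\|^2,$$

which is impossible.

In the second case, the injectivity of $S_D$ gives $S_Du^1+S_N\tau=0$ on $\Omega$, and hence on $\mathbb R$ by analyticity. One summand is odd and the other is even, so both vanish. Thus $u^1=0$ and $\tau=0$, contradicting $\tau=1-|u^1|$. $\square$

In particular, weak lower semicontinuity of each objective in the full vector $u$, as in [3, Assumption 3.1(a)], does not by itself ensure existence when controls interact pointwise. Merging players 2 and 3 into one player with cost $\theta_2+\theta_3$ gives a two-player example in which one control has two components.

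The interaction matrix of (15) is

$$R=\begin{pmatrix}1&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix},$$

and $E(0)$ is the broken line from $(-1,0,-1)$ through the origin to $(1,1,0)$. This set is connected but not convex. The matrix $R+\varepsilon I$ has nonzero principal minors for $0<\varepsilon<\sqrt2-1$ and is positive semidefinite for $\varepsilon\ge\sqrt2-1$. By Theorem 4.2, adding $\frac\varepsilon2\|u^\nu\|^2$ to each objective restores existence for every $\varepsilon>0$.

Nonexistence also occurs for the Poisson equation if one coefficient is merely continuous.

**Example 6.3.** Let $\Omega=(0,1)$, and let $S_0$ be the solution operator of $-y''=w$, $y(0)=y(1)=0$. Keep the sets $U_\nu$, the objectives $\theta_2,\theta_3$, and the notation $\tau=1-u^2+u^3$. Put

$$\theta_1:=\big(u^1,\tfrac12S_0u^1+c\,S_0\tau\big)+\tfrac12\|u^1-u^2-u^3\|^2.$$

We claim that there is no equilibrium for a residual set of $c\in C([0,1])$.

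For $|w|\le1$ and $0\le\tau\le1$, the Green function gives

$$|S_0w(x)|\le\tfrac12x(1-x),\qquad S_0\tau(x)\ge m(\tau)\,x(1-x),\qquad m(\tau):=\int_0^1t(1-t)\tau(t)\,dt.$$

By weak compactness and dominated convergence, the quotients $S_0w/S_0\tau$ with $m(\tau)\ge1/j$ form a compact subset of $L^1(\Omega)$ for each $j$. By Lemma 3.1, for a residual set of $c$, we have $S_0w+cS_0\tau\ne0$ a.e. for all such $w$ and all such $\tau\not\equiv0$.

At an equilibrium, $\tau=1-|u^1|$ as before, and the gradient of player 1 is $p=S_0u^1+cS_0\tau$. If $\tau\not\equiv0$, then $p\ne0$ a.e. This forces $|u^1|=1$ a.e., so $\tau\equiv0$, a contradiction. If $\tau\equiv0$, then $|u^1|=1$ and $(p,u^1)=(S_0u^1,u^1)>0$. But testing the optimality condition with zero gives $(p,u^1)\le0$. This proves the claim.

Finally, the constraint qualification cannot be omitted from Theorem 4.2.

**Example 6.4.** In (15), add $\|u^1\|^2$ to $\theta_1$. Introduce a fourth player with $U_4=[-1,1]$ and $\theta_4=\|u^4-2u^1\|^2$. The new interaction matrix is block triangular with diagonal blocks $R+\operatorname{diag}(2,0,0)$ and $2$. All its principal minors are positive, so all local equilibrium sets are finite.

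Impose the joint constraint $S_D(u^4-u^1)=0$, with $Y=L^2(\Omega)$ and $K=\{0\}$. It is feasible and equivalent to $u^4=u^1$. On the feasible set, the new gradient terms $2u^1$ and $2u^4-4u^1$ cancel in (3). Thus (3) reduces to the equilibrium condition of (15), and there is no normalized equilibrium.

## 7 Final Remarks

For the games considered here, existence is governed by the way local equilibria persist under perturbations. For autonomous local games, a lower semicontinuous branch is exactly what is needed for (3) to be solvable under all compact perturbations and regular joint constraints. This allows nonmonotone interactions of any size, while Theorem 6.2 shows that convexity and weakly compact strategy sets alone are not enough.

The perturbations constructed in Section 5 are nonlinear and need not come from a differential equation. For the smaller class of completely continuous perturbations, Theorem 4.2 gives sufficient conditions and Section 6.2 gives counterexamples, but we have no characterization. Our proofs are also nonconstructive. Turning the selections of Section 3 into a numerical method remains a topic for further work.
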